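\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\dmin}{\Delta_{\min}}

\title{One Random Comparison Suffices:\\ A Short Proof for Multi-Agent Best Arm Identification\\ in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit fixed-budget best-arm identification by $M$ cooperating agents in a $d$-dimensional linear bandit with $K$ arms. Agrawal and Blanco bounded the error probability of their algorithm \textsc{MaLinBAI-Star} by $4\log K\exp\{-TM\dmin^2/(32d\log K)\}$, where $T$ is the budget and $\dmin$ is the smallest gap. We give a short, self-contained proof with the same constants. It compares the best arm with one random arm in one random round, and estimates the probability of losing this comparison in two ways. No per-round elimination lemma or union bound is needed. Picking a random block of the network gives the corresponding bound for \textsc{MaLinBAI-Gen}.
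\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner pulls arms and observes noisy rewards. \emph{Fixed-budget best-arm identification} asks the learner to name the arm of highest mean after a prescribed number of pulls. In a \emph{stochastic linear bandit} the arms are vectors and the mean reward is linear in the arm, so pulling one arm also gives information about the others.

Agrawal and Blanco \cite{AB} studied this problem for agents that sample in parallel and report to a server. Their algorithm \textsc{MaLinBAI-Star} repeatedly samples the active arms according to a G-optimal design and discards the half that looks worse. Their main theorem, Theorem~\ref{thm:star} below, says that the error probability decays exponentially in the agents' combined budget. A second algorithm, \textsc{MaLinBAI-Gen}, splits an arbitrary network into stars and takes a vote.

We prove the main theorem by looking at a single event. Pick a round at random, pick a random active arm in that round, and ask whether this \emph{challenger} upsets the best arm. If the run is revealed first and it ends in error, an upset has probability at least $1/(2\lceil\log K\rceil)$. If the challenger is revealed first, an upset is a mistake in comparing two fixed arms, which is exponentially unlikely. These two estimates are the theorem.

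\medskip
\noindent\textbf{Related work:} The usual analysis of halving goes back to Median Elimination \cite{EMM} and Sequential Halving \cite{KKS}. It has three stages: a tail bound for each suboptimal arm, Markov's inequality for the number of arms that overtake the best one in a given round, and a union bound over rounds. Azizi, Kveton and Ghavamzadeh \cite[Lemmas 1--2 and Theorem 1]{AKG} carried this out for linear bandits with G-optimal designs. Theirs is the closest predecessor of \cite{AB}, whose proof has the same stages, and these two are the simplest earlier proofs of such a bound that we know. Finer dependence on the gaps is obtained by Yang and Tan \cite{YT} with a different elimination schedule, and by Zhao et al.\ \cite{ZSSJ} for unstructured bandits. Non-adaptive designs are studied in \cite{XCFJJ,MXJ}.

The proof in \cite{AB} is already elementary, and what we simplify is its structure. We rely on the same two facts: half of the arms survive each round, and least-squares errors are sub-Gaussian \cite[Chapter 20]{LS}. Our random comparison is a form of double counting, and expanding it as a sum over rounds and arms recovers the first-moment idea of \cite{EMM,KKS}. The device is borrowed too. Bounding one event by conditioning in two orders is familiar from symmetrization \cite{VC}, and guessing the critical step at random is familiar from hybrid arguments in cryptography. We have not seen halving analyzed in this way.

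\medskip
\noindent\textbf{Main Contributions:}
\begin{itemize}
\item We prove \cite[Theorem 1]{AB} from one two-arm comparison, which replaces both the elimination lemma and the summation over rounds. A random choice of block then gives \cite[Theorem 2]{AB}. The two standard facts in the background are proved in Appendix~\ref{app:tech}.
\item We obtain the stated constants for every $K\ge2$, every tie-breaking rule and every budget for which the algorithm is defined. The calculation in \cite{AB} drops the floor in the per-round budget. Appendix~\ref{app:floor} accounts for it, and is not needed when $\lceil\log K\rceil$ divides $T$.
\end{itemize}

\noindent\textbf{Notation:} Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

\section{Problem Formulation}

The arms form a set $\A\subset\mathbb{R}^d$ of size $K\ge2$. There are $M$ agents, each with an integer budget $T$. Pulling $a$ returns $\ip{\theta}{a}+\eta$, where $\theta\in\mathbb{R}^d$ is unknown. The noise is drawn independently for every pull and satisfies $\mathbb{E}e^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$. This is the normalization $R=1$ implicit in the bounds of \cite{AB}. For $R$-sub-Gaussian noise with $R>0$, rescaling the rewards replaces $\dmin$ by $\dmin/R$ throughout.

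The best arm $a^*$ is assumed to be unique, so that
\[
\dmin=\min_{a\in\A\setminus\{a^*\}}\ip{\theta}{a^*-a}>0.
\]
We write $\Err$ for the event that the output is not $a^*$.

\subsection{Preliminaries}

Let $\pi$ be a distribution on a set $\mathcal B$ of arms whose span has dimension $r$. We work in orthonormal coordinates on this span and replace $\theta$ by its projection, which preserves the means of the arms in $\mathcal B$. Put
\[
V(\pi)=\sum_{a\in\mathcal B}\pi(a)aa^\top,\qquad g(\pi)=\max_{a\in\mathcal B}\|a\|^2_{V(\pi)^{-1}}.
\]
The distribution $\pi$ is a \emph{1-approximate G-optimal design} if $V(\pi)$ is invertible and $g(\pi)\le 2r$. Any design within a factor of two of the minimum of $g$ qualifies (Lemma~\ref{lem:design}).

We use Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) in the following form. For $x,v>0$, independent noises $\eta_s$ and fixed weights with $\sum_s w_s^2\le v$,
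\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_s w_s\eta_s\ge x\Big]\le e^{-x^2/(2v)}.
\end{equation}

\section{Algorithm for Star Networks}\label{sec:star}

In a star network every agent communicates with one server. Algorithm~\ref{alg:star} restates \textsc{MaLinBAI-Star} \cite{AB}. It has $L=\lceil\log K\rceil$ rounds, each with budget $b=\lfloor T/L\rfloor$. We assume $T\ge L$, since otherwise no arm is pulled and the estimates are undefined.

\begin{algorithm}[H]
\caption{\textsc{MaLinBAI-Star} (Agrawal and Blanco)}\label{alg:star}
\begin{algorithmic}[1]
\State $\A_1\gets\A$
\For{$p=1,\dots,L$}
\State Compute a 1-approximate G-optimal design $\pi_p$ on $\A_p$, working in its span.
\State Every agent pulls each $a\in\A_p$ a total of $\lceil b\pi_p(a)\rceil$ times.
\State Summing over all pulls $z_s$ of this round, with rewards $y_s$, form
\[
V_p=\sum_s z_sz_s^\top,\qquad \hat\theta_p=V_p^{-1}\sum_s z_sy_s .
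\]
\State Let $\A_{p+1}$ consist of the $\lceil|\A_p|/2\rceil$ arms of $\A_p$ with largest $\ip{\hat\theta_p}{a}$, breaking ties arbitrarily.
\EndFor
\State Output the single arm of $\A_{L+1}$.
\end{algorithmic}
\end{algorithm}

In \cite{AB} the numbers of pulls and survivors are written as $b\pi_p(a)$ and $K/2^p$. Where these are not integers we round up, as in \cite{YT}.\footnote{Rounding adds fewer than $|\mathrm{supp}\,\pi_p|$ pulls per agent and round, and \cite{AB} takes $|\mathrm{supp}\,\pi_p|\le d(d+1)/2$. One may instead charge these pulls to the budget by lowering $b$. The bound \eqref{eq:b} and its proof hold for any $b>0$.} Thus $|\A_p|=\lceil K/2^{p-1}\rceil$ is not random, and $V_p\succeq Mb\,V(\pi_p)$.

\begin{theorem}[{\cite[Theorem 1]{AB}}]\label{thm:star}
\textsc{MaLinBAI-Star} satisfies
\[
\Pr[\Err]\le 4\log K\,\exp\left\{-\frac{TM\dmin^2}{32\,d\log K}\right\}.
\]
\end{theorem}

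\begin{proof}
Independently of the run, draw $p$ uniformly from $[L]$ and then $j$ uniformly from $[\,|\A_p|\,]$. Let the challenger $c$ be the $j$th arm of $\A_p$ in a fixed ordering of $\A$. An \emph{upset} is the event
\[
U=\big\{a^*\in\A_p,\ \ c\ne a^*,\ \ \ip{\hat\theta_p}{c-a^*}\ge0\big\}.
\]

\emph{Reveal the run first.} If it ends in error, then some round discards $a^*$. With probability $1/L$ that round is $p$. In that case $c$ is one of its survivors with probability at least $1/2$, and then $U$ occurs. Hence
\[
\Pr[U]\ge\frac{\Pr[\Err]}{2L}.
\]

\emph{Reveal the challenger first.} Condition on $p$, $j$ and everything that precedes the rewards of round $p$. This fixes $c$ and the pulls $z_s$, and leaves their noises $\eta_s$ fresh. We may assume that $a^*\in\A_p$ and $c\ne a^*$, as otherwise $U$ cannot occur. For $u=c-a^*$ and $w_s=u^\top V_p^{-1}z_s$, the definitions of $\hat\theta_p$ and $V_p$ and the triangle inequality give
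\begin{equation}\label{eq:duel}
\ip{\hat\theta_p}{u}=\ip{\theta}{u}+\sum_s w_s\eta_s,\qquad
\sum_s w_s^2=\|u\|^2_{V_p^{-1}}\le\frac{4g(\pi_p)}{Mb}\le\frac{8d}{Mb}.
\end{equation}
Since $\ip{\theta}{u}\le-\dmin$, inequality \eqref{eq:hoeffding} yields $\Pr[U]\le\exp\{-Mb\dmin^2/(16d)\}$.

Comparing the two estimates,
\begin{equation}\label{eq:b}
\Pr[\Err]\le 2L\exp\left\{-\frac{Mb\dmin^2}{16d}\right\}.
\end{equation}
As $L\le2\log K$, this proves the theorem when $b=T/L$. Appendix~\ref{app:floor} checks that the same constants absorb the floor when $L$ does not divide $T$.
\end{proof}

\noindent\textit{\textbf{Remark:}} The guarantee of Theorem~\ref{thm:star} can also be met with one round of communication. Run a single round with $b=T$ and keep only the top arm. The challenger is that arm with probability $1/K$, so the same proof gives
\[
\Pr[\Err]\le K\exp\left\{-\frac{TM\dmin^2}{16d}\right\}=(2q^2)^{\log K},
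\qquad q=\exp\left\{-\frac{TM\dmin^2}{32\,d\log K}\right\}.
\]
This is at most $q$ when $q\le1/2$, and otherwise the bound $4q\log K$ is trivial. A bound of the same form for a single agent with a non-adaptive design appears in \cite[Theorem 1]{XCFJJ}.

\section{Algorithm for Generic Networks}

\textsc{MaLinBAI-Gen} \cite{AB} is given a partition of the network into blocks, each consisting of a hub and some of its neighbors. Every block runs Algorithm~\ref{alg:star} with budget $T$, the hub acting both as server and as an agent. Each block then votes for its output, and an arm with the most votes is returned. The rule for tied votes plays no role below. Let $M_0\ge1$ be the size of the smallest block. Replacing $M_0$ by $1$ in the next statement gives \cite[Theorem 2]{AB}.

\begin{theorem}\label{thm:gen}
\textsc{MaLinBAI-Gen} satisfies
\[
\Pr[\Err]\le 8\log K\,\exp\left\{-\frac{TM_0\dmin^2}{32\,d\log K}\right\}.
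\]
\end{theorem}

\begin{proof}
Draw a block uniformly, independently of the run, and let $W$ be the event that it votes for a suboptimal arm. If a suboptimal arm wins, it has at least as many votes as $a^*$, so at least half of the blocks are wrong. Revealing the run first therefore gives $\Pr[W]\ge\Pr[\Err]/2$. Revealing the block first, Theorem~\ref{thm:star} gives $\Pr[W]\le4\log K\exp\{-TM_0\dmin^2/(32d\log K)\}$.
\end{proof}

\section{Conclusion and Future Work}

The error bound for \textsc{MaLinBAI-Star} reduces to one comparison between two arms. The exponent in \eqref{eq:b} is the exponent of that comparison. The prefactor is the cost of guessing where the run failed: $L$ for the round and $2$ for a survivor. For \textsc{MaLinBAI-Gen}, guessing a wrong block costs another factor of $2$.

Our challenger is uniform, and the proof sees only the smallest gap. It would be interesting to know whether a challenger chosen according to the gaps can also shorten the finer analyses in \cite{YT,ZSSJ}.

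\appendix

\section{Technical Lemmas}\label{app:tech}

Both lemmas and their proofs are classical.

\begin{lemma}[Kiefer and Wolfowitz \cite{KW}]\label{lem:design}
Every finite set spanning $\mathbb{R}^r$ has a design $\pi$ with $g(\pi)\le r$.
\end{lemma}

\begin{proof}
Let $\pi$ maximize $\det V(\pi)$; the maximum is positive. Add mass $t>0$ at an arm $a$ and renormalize. This multiplies the determinant by $(1+t\|a\|^2_{V(\pi)^{-1}})/(1+t)^r$, which must be at most $1$. Letting $t\to0$ gives $\|a\|^2_{V(\pi)^{-1}}\le r$.
\end{proof}

\begin{lemma}[Hoeffding's inequality; see {\cite[Chapter 5]{LS}}]\label{lem:hoeffding}
Inequality \eqref{eq:hoeffding} holds.
\end{lemma}

\begin{proof}
For $\lambda>0$, the probability is at most $\mathbb{E}\exp\{\lambda(\sum_s w_s\eta_s-x)\}\le\exp\{\lambda^2v/2-\lambda x\}$. Take $\lambda=x/v$.
\end{proof}

\section{Missing Details of Section \ref{sec:star}}\label{app:floor}

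Inequality \eqref{eq:b} implies Theorem~\ref{thm:star} whenever $T\le2b\log K$. Using $T\le(b+1)L-1$ and $\log K>L-1$, we verify this for all budgets but one.
\begin{itemize}
\item If $L\le2$, then $K\in\{2,3,4\}$ and $T\le b(2L-1)\le2b\log K$.
\item If $L\ge3$ and $b\ge2$, then $2b(L-1)-T\ge(b-1)(L-2)-1\ge0$.
\item If $b=1$ and $T\ne2L-1$, then $T\le2(L-1)$.
\end{itemize}

The remaining budget is $T=2L-1$ with $L\ge3$. Here $b=1$ and $T\le\frac52\log K$. Since $\frac5{64}\le\frac1{12}$, it suffices to show that $\Pr[U]\le\exp\{-M\dmin^2/(12d)\}$. By \eqref{eq:hoeffding} and the two equalities in \eqref{eq:duel}, this follows from
\begin{equation}\label{eq:small}
\frac{\|u\|^2_{V_p^{-1}}}{\ip{\theta}{u}^2}\le\frac{6d}{M\dmin^2}.
\end{equation}
To prove \eqref{eq:small}, we use that every agent pulls each arm in the support of $\pi_p$ at least once.

\emph{Case $d\ge2$.} Let $r$ be the dimension of the span of $\A_p$, and let $\beta=\max_a\pi_p(a)$, so that $V_p\succeq(M/\beta)V(\pi_p)$. Taking a trace gives $\sum_a\pi_p(a)\|a\|^2_{V(\pi_p)^{-1}}=r$. Each term is at most $1$, because $V(\pi_p)\succeq\pi_p(a)aa^\top$. Separating a term of weight $\beta$ gives $r\le1+(1-\beta)g(\pi_p)$, and hence $\beta g(\pi_p)\le g(\pi_p)+1-r\le r+1$. Therefore
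\[
\|u\|^2_{V_p^{-1}}\le\frac{4\beta g(\pi_p)}{M}\le\frac{4(d+1)}{M}\le\frac{6d}{M},
\]
which gives \eqref{eq:small}.

\emph{Case $d=1$.} Let $z$ have the largest absolute value in the support of $\pi_p$. Then $V_p\ge Mz^2$, and every active arm satisfies $a^2\le2V(\pi_p)\le2z^2$. Take $a=c$ if $z=a^*$, and $a=a^*$ otherwise. Exactly one of $a,z$ is the best arm, so
\[
\dmin\le|\theta(a-z)|\le(1+\sqrt2)\,|\theta z|\le\sqrt6\,|\theta z|.
\]
The left side of \eqref{eq:small} equals $1/(\theta^2V_p)$, which is therefore at most $6/(M\dmin^2)$. \qed

\end{document}
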